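# Communicating with Misinformed UCB Teammates Is PSPACE-Hard When Arms Are Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that joins an existing team may know things that its teammates do not, and it must decide what to tell them and when. Barrett, Agmon, Hazon, Kraus, and Stone showed that, in a cooperative bandit with a fixed number of arms, this decision can be planned in polynomial time. This paper determines the approximation ratio that can be guaranteed when the number of arms is part of the input and play starts from given records of earlier pulls. We assume known Bernoulli arms, free and truthful messages, and $n$ teammates that pool their data, ignore suggestions, and run a known UCB rule. An agent that silently pulls the best arm secures a $1/(n+1)$ fraction of the optimal team payoff. We prove that improving this guarantee by any constant factor is PSPACE-hard for every team size, including $n=1$. The hard records are very misleading, but they can arise with positive probability from an empty start.

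## 1 Introduction

Agents built by different designers increasingly have to work together. A newcomer usually cannot reprogram its teammates, but it can tell them what it has seen. Barrett et al. [4] studied this form of *ad hoc teamwork* in a multi-armed bandit. They gave polynomial-time planning results for two arms and noted that these extend to any fixed number of arms. Their experiments also varied the number of arms and considered teams misled by early observations.

These experiments raise a theoretical question: how well can an efficient agent help a misinformed team when there are many arms? With $n$ teammates, $R$ rounds, and a best arm of mean $\mu_*$, the optimal expected team payoff $V$ satisfies

$$R\mu_*\le V\le (n+1)R\mu_*. \tag{1}$$

The lower bound is secured by the NoComm baseline of [4], which pulls the best arm and sends nothing.

We contribute three results. First, we show how given records can make a UCB team follow a prescribed rule. Reporting data on one arm raises the total pull count, which changes the exploration bonus of every other arm. The order of the reports therefore controls what the team tries. Second, we prove that, for teammates that ignore suggestions, it is PSPACE-hard to tell whether $V$ is near the left or the right end of (1). Unless BPP = PSPACE, NoComm thus has the best worst-case ratio of any efficient agent. Third, we show that the hard records can be reached in ordinary play. We make no claim about the optimal value from empty records.

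## 2 Background and Problem Description

### 2.1 Bandit Setting

There are $K$ Bernoulli arms, $n$ teammates, and one ad hoc agent that knows the means and observes all pulls and payoffs. A *record* of an arm is a pair $(p,s)$ of pulls and successes. Each arm has a *pooled record*, containing the teammates' pulls and those the agent has communicated. It also has a *private record*, containing the agent's remaining pulls.

Each round begins with a communication phase. As in [4], the agent may send one message of each type:

- **obs** moves its pull from the previous round into the pooled record.
- **mean**$_i$ reports all its data on one arm $i$, so that the arm's private record joins the pooled record.
- **suggest**$_i$ recommends arm $i$.

No pull is counted twice, and messages are free. All $n+1$ agents then pull arms.

An *instance* lists $n$, $R$, the rational means, and the initial pooled and private records. All integers are written in unary. Its value $V$ is the largest expected total payoff over the next $R$ rounds. The dynamic program of [4] applies with $(2nR)^{O(K)}$ states, since initial private records add only one bit per arm.

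### 2.2 Teammate Behavior

Fix a rational $c>0$. If the pooled records are $(p_i,s_i)$ and $T=\sum_i p_i$, the UCB($c$) index [3] of arm $i$ is

$$I_i=\frac{s_i}{p_i}+\frac{\tau(T)}{\sqrt{p_i}},\qquad \tau(T)=c\sqrt{\ln T}.$$

An untried arm has infinite index. All teammates pull the same arm of largest index, and we call their $n$ pulls a *batch*. As in Eq. 1 of [4], suggestions play no role. To accommodate ties and finite precision, we allow any shared deterministic polynomial-time rule that selects an index within $1/T$ of the largest.

### 2.3 Models

A *game against nature* [11] is a Boolean circuit whose inputs are set in a fixed order. A player who sees the earlier inputs sets the *choice* inputs, and fair coins set the *chance* inputs. The value is the best achievable probability of acceptance. We use Shamir's theorem [14] in its public-coin, perfect-completeness form: for every $L\in\mathrm{PSPACE}$, a word $z$ can be mapped in polynomial time to a game of value $1$ if $z\in L$ and at most $1/3$ otherwise.

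Our reduction needs a variant. A *one-sided game with bias $q$* is a CNF formula over ordered choice and chance variables. When a chance variable comes up, it is independently declared *forced* with probability $q$. The player must set a forced variable to false and may set any other variable freely. The value is the best probability of satisfying the formula.

**Lemma 1.** *Fix $L\in\mathrm{PSPACE}$. Given $z$ and rationals $q,\alpha\in(0,1/2]$, one can construct a one-sided game with bias $q$ whose value is at least $1-\alpha$ if $z\in L$ and at most $\alpha$ otherwise. The time is polynomial in the input length, $1/q$, and $1/\alpha$.*

*Proof.* Start with Shamir's game, with $r_0\ge1$ chance inputs. Replace each by the parity of $b$ consecutive random bits, each false with probability $q$. Choose $b=O(q^{-1}\ln 3r_0)$ so that $(1-2q)^b\le 1/(3r_0)$. Each parity is then within $1/(6r_0)$ of fair. This biased game has $r=r_0b$ chance inputs, and its value is $1$ if $z\in L$ and at most $1/2$ otherwise.

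Play $h\ge128r\ln(2/\alpha)$ copies in sequence under the one-sided rules. Accept if every copy accepts and at least $(1-q)rh-h/16$ chance inputs are true. By Hoeffding's inequality, the number of unforced inputs deviates from $(1-q)rh$ by more than $h/16$ in a given direction with probability at most $e^{-h/(128r)}\le\alpha/2$.

If $z\in L$, the player sets every unforced chance input to true and wins every copy. It is accepted with probability at least $1-\alpha/2$.

If $z\notin L$, call an unforced chance input that is set to false a *lie*. Outside an event of probability $\alpha/2$, acceptance allows at most $h/8$ lies. Hence at least $7h/8$ copies must be won without a lie. Given the earlier copies, each is won without a lie with probability at most $1/2$. The Azuma–Hoeffding inequality bounds the probability of $7h/8$ such wins by $e^{-9h/32}\le\alpha/2$.

Finally, convert the circuit to CNF by appending one choice variable per gate. □

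## 3 Applying the Models

We now design records under which UCB follows a simple combinatorial rule. One arm is the *goal*, and the other $K-1$ arms are *light*. A *layout* assigns each light arm $i$:

- an integer *length* $w_i\ge1$;
- an integer *tolerance* $d_i\ge0$;
- an affine function $g_i(x)=u_ix+v_i$ with rational coefficients.

A light arm is *disclosed* once the agent has sent its mean message. The *position* $x$ is the total length of the disclosed arms, so it grows from $0$ to at most $X=\sum_iw_i$. Let $\xi_i$ count the successes in the pooled record of arm $i$ that were obtained after play began. This count never decreases and is at most $(n+1)R$.

**Lemma 2.** *Let the integer $B\ge2$ bound $n,R,K,X$ and all $d_i,|u_i|,|v_i|$. In time polynomial in $B$ and the size of the layout, one can compute initial records with counts $\mathrm{poly}(B)$ such that the following hold in every action phase of every play.*

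*(a) If some light arm is undisclosed, the team pulls an undisclosed light arm. Its value of $g_i(x)+\xi_i$ is within $1/B$ of the maximum over such arms.*

*(b) If all light arms are disclosed, the team pulls the goal if and only if $\xi_i\le d_i$ for every light arm $i$.*

*Proof.* Let $Z=B^C$. We write $\tilde O(Z^a)$ for a quantity of magnitude at most $Z^a(B\ln Z)^{O(1)}$, where the hidden constant does not depend on $C$. Taking $C$ to be a sufficiently large constant justifies every comparison between different powers of $Z$ below.

*Pooled records.* Give the goal the pooled record $(Z^7,Z^6)$ and an empty private record. Define

$$\kappa=\frac{c}{2Z^2\sqrt{\ln Z^7}},\qquad \rho_i=Z^{-3}+\frac{u_i}{\kappa Z^6},\qquad T_0=Z^7+\sum_i\rho_i^{-2},$$

$$\tau_0=\tau(T_0),\qquad e_i=Z^{-1}+\Big(v_i-\frac{u_i\tau_0}{\kappa}\Big)Z^{-6}.$$

Then $\rho_i=Z^{-3}(1+\tilde O(Z^{-1}))$ and $e_i=Z^{-1}+\tilde O(Z^{-4})$. For light arm $i$, choose integers $s_i=e_i\rho_i^{-2}+O(1)$ and $p_i=s_i/e_i+O(1)$. It follows that $p_i=\rho_i^{-2}+O(Z)$ and

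$$s_i/p_i=e_i+O(Z^{-7}),\qquad 1/\sqrt{p_i}=\rho_i+O(Z^{-8}). \tag{2}$$

*Private records.* Put $\tau_1=\tau(T_0+XZ^5)$ and

$$I_i^*=Z^{-1}+\tau_1Z^{-7/2}-(d_i+\tfrac12)Z^{-6}.$$

Give arm $i$ a private record of $w_iZ^5$ pulls. Choose its number of successes so that the index after disclosure, evaluated at $\tau=\tau_1$, lies in $[I_i^*,I_i^*+2Z^{-6}]$. This is possible because turning one failure into a success adds $Z^{-6}(1+\tilde O(Z^{-1}))$. The required number is $w_iZ^4+\tilde O(Z^3)$, which lies between $0$ and $w_iZ^5$.

Each additional failure lowers this index by $Z^{-7}(1+\tilde O(Z^{-1}))$. Append at most $3Z$ failures to bring it to $I_i^*+O(Z^{-7})$. All these choices need only inverse-polynomial numerical precision.

*Indices during play.* At most $(n+1)R=\tilde O(1)$ new pulls occur. Thus $T=T_0+xZ^5+\tilde O(Z)$. Throughout this range, $\tau'(T)=\kappa Z^{-5}(1+\tilde O(Z^{-1}))$, so

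$$(\tau-\tau_0)/\kappa=x+\tilde O(Z^{-1}). \tag{3}$$

Before or after disclosure, a light arm has count $Z^6(1+\tilde O(Z^{-1}))$ and empirical mean $O(Z^{-1})$. New pulls therefore change its index by $Z^{-6}(\xi_i+\tilde O(Z^{-1}))$. They change the goal's index by $\tilde O(Z^{-7})$.

By (2) and (3), an undisclosed light arm has

$$I_i=Z^{-1}+\tau Z^{-3}+Z^{-6}\big(g_i(x)+\xi_i+\tilde O(Z^{-1})\big).$$

The goal and the disclosed arms have the smaller indices $Z^{-1}+\tilde O(Z^{-7/2})$. Since the evaluation error is $O(Z^{-7})$, this proves (a).

When all light arms are disclosed, $\tau=\tau_1+\tilde O(Z^{-6})$. Hence

$$Z^6(I_i-I_{\rm goal})=\xi_i-d_i-\tfrac12+\tilde O(Z^{-1}),$$

which proves (b). □

To lead the team to the goal, the agent must therefore disclose everything. It must also find an order of disclosure in which no light arm collects too many successes.

## 4 Theoretical Analysis

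Sections 4.1 and 4.2 turn a one-sided game into a layout. Section 4.3 analyzes its value, and Section 4.4 shows that the records are reachable. Table 1 summarizes the outcome.

| Number of Arms | Fraction of Optimum | Complexity | Source |
|---|---|---|---|
| Fixed | $1$ | Polynomial | [4] |
| Part of the input | $1/(n+1)$ | Achieved by NoComm | Eq. 1 |
| Part of the input | $(1+\gamma)/(n+1)$ | PSPACE-hard | Section 4.3 |

Table 1: Planning from given records with known arms and $n$ known UCB teammates, for any constant $\gamma\in(0,1]$.

Fix $L\in\mathrm{PSPACE}$, a word $z$, a team size $n$, and $\delta\le1/4$ with $1/\delta$ a positive integer. "Polynomial" now means polynomial in $|z|$, $n$, and $1/\delta$. Set

$$\beta=\frac{\delta}{8n},\qquad q=1-(1-\beta)^n,\qquad m=\beta^{-2},\qquad k=6m+1.$$

Note that $\beta\le q\le1/2$. Let $\Phi$ be the game from Lemma 1 with $\alpha=\beta/k$. Without changing its value, prepend a dummy choice variable and add the clause $v\vee\neg v$ for every variable $v$.

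### 4.1 From Formulas to Routes

Take $k$ copies of $\Phi$ on disjoint variables. For each copy in turn, list its variables in order and then its clauses. Call the $S$ entries of this list *stages*, and let $N$ of them be chance variables. Choose a polynomially bounded even $J\ge2$ with

$$N(n+1)(1-\beta)^{J/2}\le\beta. \tag{4}$$

Create one *token* for each occurrence of a literal. Each stage offers *routes*, which are sequences of tokens.

- A variable $v$ has a *false route*, listing the occurrences of $v$, and a *true route*, listing those of $\neg v$. If $v$ is a chance variable, its true route begins with $J$ new *unit tokens*.
- A clause has one route for each occurrence in it, consisting of that occurrence's token.

Append a new *closing token* to every route. Choosing a variable's value spends the tokens of the literals that it falsifies. Thus all stages can be completed without reusing a token exactly when the chosen values satisfy all clauses.

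**Lemma 3.** *In polynomial time, one can choose polynomially bounded integer hubs $0=H_1<\dots<H_{S+1}=E$, positive integer token lengths, and a further positive integer length $\omega$, with the following properties.*

*(i) Unit tokens have length 1, and every route of stage $j$ leads from $H_j$ to $H_{j+1}$. Call the points visited by routes* stones. *Distinct routes share no stones except hubs.*

*(ii) If a token's length takes one stone to another, this move is a route step using that token, where unit tokens are interchangeable. No two stones differ by $\omega$.*

*(iii) Every length, including $\omega$, is smaller than the distance between the first and last hubs of any copy. The token lengths sum to at least $E$.*

*Proof.* Treat the hubs, the occurrence lengths, and $\omega$ as indeterminates. For a route $r$ of stage $j$, let $A_r$ be its length without the closing token. Give that token the length $H_{j+1}-H_j-A_r$. Each stone has the form $H_j+A$, where $A$ sums an initial segment of a route of stage $j$, possibly empty and excluding the closing token.

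Consider a formal identity $H_i+A+w=H_j+A'$.

- It cannot have $w=\omega$, since $\omega$ appears in no stone.
- If $w$ belongs to a unit or occurrence token, then $i=j$ and $A'=A+w$. The routes of a stage have disjoint occurrences, and unit tokens come first. Hence this is a route step.
- If $w$ closes route $r$ of stage $l$, comparing hubs gives $i=l$ and $j=l+1$. Then $A=A_r+A'$. Since $r$ contains an occurrence, $A$ is a segment of $r$. Thus $A=A_r$ and $A'=0$.

List the affine forms $y-y'$ and $y+w-y'$, over all stones $y,y'$ and lengths $w$, that are not identically zero. Let $Q$ be their number. Assign the indeterminates one at a time. Each form forbids at most one value of the last indeterminate it contains, so $Q+1$ candidates suffice to keep all forms nonzero.

Let $D$ be the number of occurrences and $M=(D+2)(Q+1)+J$. Choose $\omega$ and the occurrence lengths from $\{1,\dots,Q+1\}$, and choose $H_j$ from $\{jM,\dots,jM+Q\}$. All closing lengths are then positive. Translating the hubs so that $H_1=0$ changes no listed form, which gives (i) and (ii).

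Every length is at most $M+Q$, whereas each copy spans at least $2M-Q>M+Q$. The two closing tokens of a variable stage are together at least as long as that stage. Adding one route from each clause stage gives total length at least $E$. □

### 4.2 From Routes to Arms

Partition the positions $\{0,\dots,X\}$ into the following integer intervals:

- a *zone* $[H_j,H_j+J]$ for every chance stage $j$;
- the *final interval* $[E,X]$;
- a singleton for every remaining stone;
- the *gaps*, which are the maximal runs of non-stones below $E$.

The light arms are listed in Table 2. Their number and lengths do not depend on $X$, so they determine $K$ and $X$, and $X>E$. The goal has mean $\mu_*=1/2$. Set

$$R=2K/\delta,\qquad F=(n+1)R+2,\qquad \nu=\frac{\beta}{(n+1)R}.$$

For an interval $[a,b]$, define the affine function

$$g_{a,b}(x)=F\big(x^2+(x-a)(b-x)+\tfrac12\big).$$

| Arm | Number | Function | Length | Tolerance | Mean |
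|---|---|---|---|---|---|
| Token | One per token | $-F$ | From Lemma 3 | $0$ | $\nu$ |
| Platform | One per non-gap $[a,b]$ | $g_{a,b}$ | $\omega$ | $0$ | $\nu$ |
| Coin | One per zone $[a,b]$ | $g_{a,b}(x)-\frac{x-a-1/2}{2X}$ | $\omega$ | $n$ | $\beta$ |
| Mine | $2m+1$ per gap $[a,b]$ | $g_{a,b}$ | $\omega$ | $0$ | $\beta$ |

Table 2: The light arms.

Obtain the records from Lemma 2 with a polynomially bounded $B\ge5X$.

At integer $x$, the difference $g_{a,b}(x)-Fx^2$ is at least $F/2$ inside $[a,b]$ and at most $-F/2$ outside it. A coin's extra term has magnitude at most $1/2$, and $0\le\xi_i\le F-2$. Lemma 2(a) therefore gives the following rule.

**(P1)** If the interval containing $x$ has an undisclosed arm, the team pulls an undisclosed arm of that interval.

A coin's function exceeds its platform's by $1/(4X)$ at the hub. Elsewhere in the zone, it is lower by between $1/(4X)$ and $1/2$. This gives a second rule.

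**(P2)** Suppose $x$ is in a zone whose coin is undisclosed and whose platform has $\xi=0$. If $x$ is the hub or the coin has $\xi\ge1$, the team pulls the coin. Otherwise, it pulls the platform, provided the platform is undisclosed.

### 4.3 The Value of the Instance

**Lemma 4.** *If $z\in L$, some policy always pulls the goal and, with probability at least $1-2\beta$, makes the team pull it in every round from $K-1$ onward.*

*Proof.* The agent pulls the goal and sends only mean messages. It plays each copy of $\Phi$ optimally, disclosing one token per round along the corresponding routes. At a clause, it takes the route of a true literal.

On arrival at a chance hub, the team pulls the coin. The batch contains a success with probability $q$, and the agent treats this event as the variable being forced. On reaching $E$, it discloses all remaining light arms, ending with the platform of the final interval.

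The probability that a token or platform ever yields a success is at most $(n+1)R\nu=\beta$. The probability of losing a copy before any such success is at most $k\alpha=\beta$. Suppose neither event occurs.

By (P1), no mine is pulled. By (P2), each coin receives exactly one batch, since its zone is crossed only after a batch without successes. Hence all tolerances are respected. After $K-1$ disclosures, Lemma 2(b) keeps the team on the goal. □

**Lemma 5.** *If $z\notin L$, then under every policy the probability that the team ever pulls the goal is at most $4\beta$.*

*Proof.* Say that a copy is *crossed fairly* if three conditions hold:

- the disclosures follow a route through each of its stages;
- the team pulls the coin on arrival at each of its chance hubs;
- the false route is taken whenever that batch contains a success.

Each of the following events has probability at most $\beta$.

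1. *A token or platform yields a success for any agent.* The bound is $(n+1)R\nu$.

2. *The team pulls some coin at least $nJ$ times, and the first $nJ$ pulls contain at most $n$ successes.* These pulls contain $n+1$ disjoint blocks of size $J/2$, one of which must have no success. Apply (4).

3. *The team pulls at least $m$ batches on mines, and the first $m$ contain no success.* The bound is $(1-\beta)^m\le e^{-1/\beta}\le\beta$.

4. *Some copy is crossed fairly.* Fix a copy. A player of $\Phi$ can simulate the bandit and read its assignment from the routes taken in that copy. On arrival at a chance hub, it samples the coin's batch conditioned on containing a success exactly when the variable is forced. This preserves the distribution of the simulation. The player gives up if fair crossing becomes impossible. A fair crossing yields a legal assignment, which satisfies $\Phi$ because no token is used twice. Its probability is thus at most $\alpha$, and $k\alpha=\beta$.

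Suppose none of these events occurs and the team pulls the goal. Consider the play up to the first such round. By Lemma 2, every light arm has been disclosed and every tolerance is respected. Call each disclosure a *hop*, and call each visited non-stone below $E$ a *slip*.

We first show that there are fewer than $m$ slips. By Lemma 3(ii), a hop of length $\omega$ ending below $E$ must start or end at a slip. Positions only increase, so each slip is an endpoint of at most two hops. On arrival at any of the first $m$ slips, at most $2m$ mines have therefore been disclosed. The current gap still has an undisclosed mine, and the team pulls a mine by (P1). If there were $m$ slips, then, since event 3 does not occur, some mine would exceed its tolerance.

Call a hop *irregular* if it starts below $E$ and does not join two stones. It either has a slip as an endpoint or overshoots $E$. Hence there are at most $2m$ irregular hops.

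Call a copy *spoiled* if an irregular hop meets the interval between its first and last hubs, or discloses one of its coins. By Lemma 3(iii), one hop spoils at most three copies. Since $k=6m+1$, some copy is unspoiled.

By Lemma 3(i) and (ii), the play follows a route through every stage of this copy. Its coins remain undisclosed meanwhile, since every hop of length $\omega$ starting below $E$ is irregular. Its platforms have $\xi=0$, since event 1 does not occur. By (P2), the team pulls the coin on arrival at each chance hub.

Suppose that batch contains a success and the true route is taken. Then (P2) gives the coin another batch after each of the $J$ unit hops. Since event 2 does not occur, the coin exceeds its tolerance $n$, which is impossible. The copy is therefore crossed fairly, contradicting the absence of event 4. □

These lemmas bound the value. If $z\in L$, Lemma 4 and $R=2K/\delta$ give

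$$V\ge R\mu_*+(1-2\beta)(1-\delta/2)\,nR\mu_*\ge(1-\delta)(n+1)R\mu_*.$$

If $z\notin L$, recall that every light arm has mean at most $\beta$. Lemma 5 gives

$$V\le R\mu_*+\beta nR+4\beta nR\mu_*=(1+\tfrac34\delta)R\mu_*.$$

Conversely, $V$ can be computed in polynomial space by evaluating the decision tree depth first. The tree has depth $O(R)$. Its values share a denominator of polynomial bit length, namely the product of the means' denominators raised to the power $(n+1)R$. We have proved the main result.

**Theorem 1.** *Fix a rational $c>0$ and $L\in\mathrm{PSPACE}$. Given a word $z$ and integers $n\ge1$ and $1/\delta\ge4$, one can construct in time $\mathrm{poly}(|z|,n,1/\delta)$ an instance with known Bernoulli arms, given records, free messages, and $n$ UCB($c$) teammates that ignore suggestions, such that*

$$z\in L\implies V\ge(1-\delta)(n+1)R\mu_*,$$

$$z\notin L\implies V\le(1+\delta)R\mu_*.$$

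*In particular, when the number of arms is part of the input, comparing $V$ with a given threshold is PSPACE-complete for every fixed $n\ge1$.*

The theorem also limits agents that never compute $V$. Suppose an agent guarantees a $(1+\gamma)/(n+1)$ fraction of $V$, and take $\delta\le\gamma/8$. Its expected team payoff is at least $(1+3\gamma/4)R\mu_*$ if $z\in L$ and at most $(1+\gamma/8)R\mu_*$ otherwise. Averaging polynomially many simulated plays distinguishes these cases.

**Corollary 1.** *In this setting, fix $n\ge1$ and $\gamma\in(0,1]$. Unless BPP = PSPACE, no randomized agent using polynomial time per round earns the team a $(1+\gamma)/(n+1)$ fraction of $V$ in expectation on all instances. NoComm always earns at least a $1/(n+1)$ fraction.*

We can also take $\Phi$ to be an ordinary 3-CNF formula of size $\ell$, with no chance variables. For fixed $n$ and $\delta$, both $m$ and $k$ are constants. There are then $O(\ell)$ tokens and stones, so $K=O(\ell)$. The Exponential Time Hypothesis (ETH), with sparsification, rules out deciding 3-SAT in time $2^{o(\ell)}$ [6].

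**Corollary 2.** *Fix $n$ and $\delta$ as in Theorem 1. Under ETH, no algorithm distinguishes its two cases in time $2^{o(K)}$ times a polynomial in the instance size.*

### 4.4 Reachable Records

One might suspect that no UCB team could acquire the records of Lemma 2. We describe a history from empty records that produces them, up to a few harmless failures. All means lie strictly between 0 and 1, so the prescribed outcomes have positive probability.

Let all team pulls of light arms fail. Let the team's first $Z^6$ pulls of the goal succeed and its later pulls fail. While the goal's pooled count is at most $Z^7-Z^6$, its index is at least $Z^{-1}+Z^{-2}$. During this time, the team never pulls a light arm in either of two conditions:

- It has at least $Z^3$ pulls and no successes, giving index $\tilde O(Z^{-3/2})$.
- It has its target record $(p_i,s_i)$, giving index $Z^{-1}+\tilde O(Z^{-3})$.

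The agent handles the light arms in turn. For each, it collects and reports $Z^3$ failures. It then collects what is missing from $(p_i,s_i)$ and reports that in one message. Finally, it collects the private record. This takes at most $2KZ^6$ rounds in total, during which the team makes at most $Z^7/2$ pulls.

Next, everyone pulls the goal until its combined pooled and private count first reaches $Z^7$. The agent's pulls all fail and remain private. They number at least $Z^7/(2n+2)\ge Z^6+n$, so the goal's pooled count stays at most $Z^7-Z^6$, as required. The agent then reports these pulls, and all pulls in that round fail.

The resulting records differ from those of Lemma 2 by at most $2n+1$ extra failures. The proof of that lemma is unchanged when these are counted as new pulls. The whole history can be generated in polynomial time.

**Proposition 1.** *Theorem 1 and its corollaries hold for records that are reached with positive probability from empty records under some policy of the ad hoc agent.*

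## 5 Related Work

The closest work is that of Barrett et al. [4], from which we take the domain, messages, teammate rule, and baseline. Stone and Kraus [15] earlier studied teaching a greedy bandit teammate without messages. Theorem 1 shows that, for planning from arbitrary reachable states, the restriction on the number of arms in [4] cannot be dropped even when the arms and teammates are known.

Planning against known learners has been studied in repeated games. Assos, Dagan, and Daskalakis [1] proved NP-hardness against fictitious play. Assos, Dagan, and Rajaraman [2] proved NP-hardness against Hedge, with an additive gap equal to a small constant times the horizon. Later hardness results cover further no-regret learners [16] and replicator dynamics in rank-1 games [9]. In those problems, payoff matrices couple the players' actions. Here the agents share one objective and interact only through truthful data, and we obtain PSPACE-hardness at the exact approximation threshold. On the other hand, [2] removes the need for an initial history, which we do not.

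Attacks on UCB steer it by altering or fabricating rewards [7, 8, 17], whereas our agent can only release real ones. Restless bandits are PSPACE-hard [12], but their arms have controlled dynamics, while ours have fixed Bernoulli distributions.

Several ingredients have precedents. Stochastic satisfiability is due to Papadimitriou [11], and Condon et al. [5] proved it hard to approximate. Papadimitriou et al. [10] use a related one-sided form for online matching. Ordering prescribed jumps to avoid forbidden points is the theme of the grasshopper problem [13]. The choice of lengths in Lemma 3 follows the standard greedy construction of Sidon sets.

## 6 Conclusion

With many arms and given records, it is PSPACE-hard to tell whether UCB teammates that ignore suggestions can be led to nearly full payoff or will earn almost nothing. This holds even for one teammate and free, truthful messages. The worst-case ratio of NoComm is therefore optimal among efficient agents unless BPP = PSPACE.

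The construction uses large and very unlikely records. It leaves open the complexity of planning from empty or statistically typical records, and of planning with teammates that follow suggestions. It also leaves open whether time $f(K)$ times a fixed polynomial is achievable for some function $f$.

## References

[1] A. Assos, Y. Dagan, and C. Daskalakis, 'Maximizing utility in multi-agent environments by anticipating the behavior of other learners', in *NeurIPS*, (2024).

[2] A. Assos, Y. Dagan, and N. Rajaraman, 'Computational intractability of strategizing against online learners', arXiv:2503.04202, (2025).

[3] P. Auer, N. Cesa-Bianchi, and P. Fischer, 'Finite-time analysis of the multiarmed bandit problem', *Machine Learning*, **47**, (2002).

[4] S. Barrett, N. Agmon, N. Hazon, S. Kraus, and P. Stone, 'Communicating with unknown teammates', in *ECAI*, (2014).

[5] A. Condon, J. Feigenbaum, C. Lund, and P. Shor, 'Random debaters and the hardness of approximating stochastic functions', *SIAM Journal on Computing*, **26**, (1997).

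[6] R. Impagliazzo, R. Paturi, and F. Zane, 'Which problems have strongly exponential complexity?', *JCSS*, **63**, (2001).

[7] K.-S. Jun, L. Li, Y. Ma, and X. Zhu, 'Adversarial attacks on stochastic bandits', in *NeurIPS*, (2018).

[8] F. Liu and N. Shroff, 'Data poisoning attacks on stochastic bandits', in *ICML*, (2019).

[9] W. Overman, 'Planning against learning in rank-1 games', arXiv:2608.18067, (2026).

[10] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc, 'Online stochastic max-weight bipartite matching: Beyond prophet inequalities', in *EC*, (2021).

[11] C. Papadimitriou, 'Games against nature', *JCSS*, **31**, (1985).

[12] C. Papadimitriou and J. Tsitsiklis, 'The complexity of optimal queuing network control', *Mathematics of Operations Research*, **24**, (1999).

[13] Problem 6, 50th International Mathematical Olympiad, (2009).

[14] A. Shamir, 'IP = PSPACE', *Journal of the ACM*, **39**, (1992).

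[15] P. Stone and S. Kraus, 'To teach or not to teach? Decision making under uncertainty in ad hoc teams', in *AAMAS*, (2010).

[16] Y. Su and E.-V. Vlatakis-Gkaragkounis, 'The complexity of strategizing against no-regret learners: Pure when it is easy, hard even when mixed', arXiv:2610.36261, (2026).

[17] Q. Zeng, E. He, R. Hoffmann, X. Wang, and J. Zuo, 'Practical adversarial attacks on stochastic bandits via fake data injection', arXiv:2505.21938, (2025).
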